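# Computing through Voting: Undecidability of Late Collusion for Rational Exponents α > 1

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rating-through-Voting algorithm of Allahbakhsh and Ignjatovic weights each vote by a power α of the voter's trustworthiness, so that votes on one list affect the outcomes of others. Suppose that voting has closed on every list but one, on which any number of new voters may still vote. Can they overturn the result of a closed list? We prove that this is undecidable for every rational α > 1, where the result is that of the exact iteration in all sufficiently late rounds. It remains undecidable under the promise that either the present winner keeps credibility above 0.99 under every attack, or some attack gives its rival credibility above 0.99. The smallest successful coalition has no computable bound. By a recent theorem of Sun, ten levels on the open list suffice when α is an integer, which includes the value α = 2 used in practice, and eleven suffice otherwise. For α = 1 and connected elections, the promise problem is decidable.

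## 1. Introduction

Online rating systems attract coordinated unfair evaluations. A common defence is to estimate the trustworthiness of each rater from the data and to weight the evaluations accordingly. In Rating-through-Voting [1], every product has a list of rating levels. A voter earns trust by choosing credible levels, and a level becomes credible when trusted voters choose it.

The robustness of this method is attributed in [1] to its global nature: each voter's trust depends on the behaviour of the whole community. However, the same feature means that a rating is not fixed when voting on it ends. New votes on another product change the trust of earlier voters, and hence the ratings of everything those voters evaluated. An operator would therefore like to certify that a published result can no longer be overturned.

The simplest form of this task has one list still open and attackers with no voting history. Each attacker can cast only one vote, so an attack is a short vector of vote counts. The attackers cannot vote on the product whose rating they wish to change.

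In this paper we show that, for each rational exponent α > 1, no algorithm solves even this form of the task. We construct elections in which the iteration recovers the differences between the attackers' vote counts and evaluates a prescribed polynomial on them. A closed list can change its winner only if the value is positive. The voters are unweighted, and the algorithm of [1] is used with its own initialization. Our results concern exact arithmetic and sufficiently small stopping thresholds, and they are worst-case results.

Section 2 gives definitions and an overview. Section 3 contains the construction and its proof. Section 4 derives undecidability and treats α = 1. Related work is discussed in Section 5, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Definitions

An **election** consists of lists of items and of voters, each of whom chooses at most one item per list. One list is **open**, and its items are the levels $0,\dots,k$. The other lists are **closed**.

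An **attack** is a vector $m\in\mathbb N^{k+1}$. It adds $m_i$ new voters who choose level $i$ on the open list and vote nowhere else.

An item **holds** its list if its credibility exceeds $0.99$ in all sufficiently late rounds. The algorithm of [1] then reports such a credibility for every sufficiently small stopping threshold.

The **target** is a closed list with two items, $+$ and $-$.

### 2.2 Method Overview

When level 0 dominates the open list, every other level has small credibility $x_i$. The differences $x_i-x_1$ are then approximately proportional to $(m_i-m_1)x_1^{\alpha+1}$, so the integers $m_i-m_1$ can be recovered from the credibilities.

We copy the $x_i$ onto closed lists called *sensors*. A group of closed lists, the *processor*, evaluates a polynomial in the sensor values and pushes on another list, the *fuse*. The fuse has a fixed point that attracts from the left and repels to the right. It stays on the left if the push is negative, and moves a fixed distance to the right if the push is positive. The target amplifies this movement.

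All influence in the algorithm is mutual, so every list disturbs the lists that it reads. The polynomial must nevertheless be evaluated exactly to high order, and no attack may trigger the fuse during the early rounds.

## 3. Computing-through-Voting

### 3.1 Basic Concepts and Notation

**Setup:** Write $r\to li$ if voter $r$ chooses item $i$ on list $l$, and let $|\cdot|$ be the Euclidean norm. One round of the algorithm of [1] replaces the credibilities $\rho$ by $\rho^*$, where
$$T_r=\sum_{l,i:\,r\to li}\rho_{li},\qquad S_{li}=\sum_{r:\,r\to li}T_r^\alpha,\qquad \rho_l^*=\frac{S_l}{|S_l|}.$$
Initially $\rho_l$ is the normalized vector of vote counts. Items without votes can be ignored.

The *scores* $S$ form the gradient of the convex *potential* $F=\sum_rT_r^{\alpha+1}/(\alpha+1)$. Hence
$$F(\rho^*)-F(\rho)\ge\sum_l\langle S_l,\rho_l^*-\rho_l\rangle=\tfrac12\sum_l|S_l|\,|\rho_l^*-\rho_l|^2.\tag{1}$$
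Each $|S_l|$ is bounded away from zero. Thus the steps tend to zero, and every accumulation point is a fixed point. An item holds its list if its credibility exceeds $0.99$ at every accumulation point.

**Problem:** Given a polynomial, build an election that can be overturned only by attacks on which the polynomial is positive. We prove the following.

**Theorem 1.** *Let $\alpha=p/q>1$ be rational, in lowest terms. Let $\Theta\in\mathbb Z[a_2,\dots,a_k]$, $k\ge2$, have all its monomials of degree divisible by $q$; this is no restriction if α is an integer. One can compute an election with open levels $0,\dots,k$, and with at most two items on every closed list, such that for every attack $m$, writing $a_i=m_i-m_1$:*

1. *if $\Theta(a)\le0$, then $-$ holds the target;*
2. *if $\Theta(a)>0$, then $+$ holds the target, provided $m_0$ is sufficiently large in terms of $m_1,\dots,m_k$.*

**Blocs.** A *bloc* has a positive rational weight $w$ and a trust
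$$T=\gamma_0+\sum_{l,\pm}\gamma_{l\pm}\rho_{l\pm},$$
where the lists $l$ have two items and the coefficients are rational, with $\gamma_0>0$ and $\gamma_{l\pm}\ge0$. It contributes $wT^{\alpha+1}/(\alpha+1)$ to the potential, $w\gamma_{l\pm}T^\alpha$ to the scores, and $w\gamma_{l\pm}$ to the initial counts.

Blocs with integer weights can be replaced by ordinary voters. Let $R$ be a common denominator of all trust coefficients, and let $Q$ be an integer at least as large as every $R(\gamma_{l+}+\gamma_{l-})$. Make $Q$ copies of each two-item list. For each $s\in\mathbb Z/Q$, give the bloc $w$ voters who vote as follows:

- they choose $+$ on $R\gamma_{l+}$ cyclically consecutive copies of $l$, starting at $s$;
- they choose $-$ on the next $R\gamma_{l-}$ copies;
- they vote on the first $R\gamma_0$ of a common stock of one-item lists.

By induction on the round, all copies of a list agree and these voters have trust $RT$. Scores are multiplied by $R^{\alpha+1}$ and counts by $R$, which does not affect the iteration.

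Let $\sigma$ denote the credibility vector of the open list. We also allow $T$ to contain one term $\sigma_i/R$. Then all $Qw$ voters choose level $i$, adding $QwR^\alpha T^\alpha$ to its score.

**Coordinates.** Each two-item list has a *base point* $e=(e_+,e_-)$, a positive rational unit vector. Unless stated otherwise, $e=(3/5,4/5)$. With $e^\perp=(e_-,-e_+)$, write
$$\rho=\frac{e+\xi e^\perp}{\sqrt{1+\xi^2}}.$$
The coordinate $\xi$ ranges over a compact interval, and its updated value is $\langle S,e^\perp\rangle/\langle S,e\rangle$. We call the derivative of the potential in $\xi$ the *force* on the list. The list is *in equilibrium*, meaning unchanged by the update, exactly when the force is zero.

**Anchors.** For rational $t\in(0,1)$, a *$t$-anchor* is a pair of blocs on one list, with trusts $T_\pm=1-t+t\rho_\pm/e_\pm$ and weights $e_\pm^2/t$. Its scores are $e_\pm T_\pm^\alpha$ and its force is $(\alpha t-1)\xi+O(\xi^2)$. On its own, it updates $\xi$ by a strictly increasing map $\varphi_t$ with $\varphi_t(0)=0$ and $\varphi_t'(0)=\alpha t$. Also, $\varphi_t\to0$ in $C^1$ as $t\to0$.

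Anchors let us *cancel any rational constant and linear terms in a force on a single list*. One bloc of an anchor, suitably weighted, cancels the constant term. A multiple of a whole anchor, with $t$ on the appropriate side of $1/\alpha$, then cancels the linear term. This uses $\alpha>1$.

### 3.2 Election Construction Algorithm

There are $k+1$ sensor lists, with coordinates $y=(y_0,\dots,y_k)$, and a fuse list, with coordinate $v$.

#### The fuse

The fuse carries a $(1/\alpha)$-anchor, whose weights will be multiplied by a large integer $K$. Let $g$ be the force of this anchor and let $\varphi=\varphi_{1/\alpha}$, so that $\varphi(v)=v+O(v^2)$.

**Lemma 1.** *There are $v_1,c>0$ such that $g(v)\ge cv^2$ for all $v\le v_1$.*

*Proof.* Put $s_\pm=\rho_\pm/e_\pm$ and $\chi(s)=(1+(s-1)/\alpha)^\alpha/s$. Then
$$g=\frac{\rho_+\rho_-}{1+v^2}\bigl(\chi(s_+)-\chi(s_-)\bigr),\qquad(\log\chi)'(s)=\frac{(\alpha-1)(s-1)}{s(\alpha-1+s)}.$$
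Since $s_+=1+\frac43v+O(v^2)$ and $s_-=1-\frac34v+O(v^2)$, we have $g(0)=g'(0)=0$ and $g''(0)>0$.

For $v<0$, the relation $9s_+^2+16s_-^2=25$ gives $1<s_-<2-s_+$. The formula for $(\log\chi)'$ then gives $\chi(s_+)>\chi(2-s_+)>\chi(s_-)$, so $g(v)>0$. At the endpoint $\rho_+=0$, the force is $S_+/(1+v^2)>0$. Compactness completes the proof. ∎

We multiply the trust of this anchor's $+$ bloc by $2^q$ and divide its weight by $2^{p+q}$. The potential is unchanged, but the bloc's initial count is divided by $2^p$. Consequently, the initial value of $v$ tends to a negative constant as $K\to\infty$.

#### The processor

**Lemma 2.** *Let $\Phi\in\mathbb Q[y]$, $\Phi(0)=0$ and $D\ge2$. There is a family of blocs with integer weights on the sensors, the fuse and some further* hidden *lists, which include the target, with the following properties.*

*(a) For fixed $(y,v)$, the update of the hidden coordinates $h$ is a contraction with ratio $1/3$ in a fixed norm. Let $W(y,v)$ be the potential of the family at its fixed point $h(y,v)$.*

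*(b) $W(y,0)$ is symmetric in $y$ and equals $W(0,0)+O(|y|^3)$.*

*(c) $\partial_vW=\theta\Phi(y)+O(|y|^{D+1}+v^2)$ for some $\theta>0$.*

*(d) At $h(y,v)$, the target gives credibility above $0.99$ to $-$ if $v\le0$, and to $+$ if $v\ge v_1$.*

The function $h(y,v)$ is analytic, by the implicit function theorem. Since the forces on hidden lists vanish there, the forces on the sensors and the fuse are the partial derivatives of $W$.

*Proof.* Every bloc below has trust 1 when all coordinates are zero, and the hidden lists are then in equilibrium. Implicit differentiation therefore shows that $h(y,v)$, the trusts and $W$ have rational Taylor coefficients at the origin.

*Step 1: amplification.* Take hidden lists $1,\dots,H$ with base point $(41,840)/841$. Regard the fuse as list 0 and take list $H$ as the target. For $j\ge1$, add two blocs with
$$T_\pm=\tau+(1-2\tau)\frac{\rho_{j-1,\pm}}{e_{j-1,\pm}}+\tau\frac{\rho_{j\pm}}{e_{j\pm}},\qquad w_\pm=\tau^{2j}e_{j\pm}^2.$$
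Let $o_j$ be the ratio $\rho_{j+}/\rho_{j-}$ divided by its base value. As $\tau\to0$, the update tends in $C^1$ to the map $o_j\leftarrow o_{j-1}^\alpha$.

In the limit map each list depends only on its predecessor, so the map contracts with ratio $1/4$ in a suitably weighted maximum norm. Its fixed point has $o_H=o_0^{\alpha^H}$. Taking $H$ large and then $\tau$ small gives (a) for these lists, and gives (d).

*Step 2: a spanning family.* Let $\omega_i$ be the credibility of $+$ on sensor $i$, minus $3/5$. These are local coordinates at $y=0$. Given a rational $\gamma\in[0,\frac1{k+1}]^{k+1}$ and a base point $f$, introduce a hidden list with four blocs:

- two with trusts $1+\langle\gamma,\omega\rangle+\tau(\rho_+-f_+)$ and $1+\tau(\rho_--f_-)$, and weights $f_+$ and $f_-$;
- two *couriers* with trusts $1+\tau(\rho_\pm-f_\pm)$ and weights $\tau f_\pm$.

Here $\tau$ is a new small parameter. As $\tau\to0$, the update tends, with all derivatives, to
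$$(\rho_+,\rho_-)=\frac{(rs,1)}{\sqrt{1+r^2s^2}},\qquad r=\frac{f_+}{f_-},\quad s=(1+\langle\gamma,\omega\rangle)^\alpha.\tag{2}$$

Let $\mathcal J$ be the space of Taylor polynomials of order $D$ at $y=0$, modulo constants. We claim that the functions $\rho_\pm$ in (2), as $\gamma$ and $f$ vary, generate $\mathcal J$ as a convex cone.

Otherwise, some nonzero linear functional $\Lambda$ is nonnegative on all of them. By density, this holds for every real $r>0$. The integral
$$\int_0^\infty\left(\frac{1+rs}{\sqrt{1+r^2s^2}}-1\right)\frac{dr}{r}$$
converges and is independent of $s$. The $j$th derivative of the integrand in $s$ is $O((1+r)^{-2})$ near $s=1$, so we may apply $\Lambda$ under the integral. This gives $\int(\Lambda\rho_++\Lambda\rho_-)\,dr/r=0$, and hence $\Lambda\rho_-=0$ for all $r$.

Expanding in $r$ gives $\Lambda(1+\langle\gamma,\omega\rangle)^{2\alpha j}=0$ for every $j\ge1$. Choose $2\alpha j>D$ and compare coefficients in $\gamma$. Then $\Lambda$ vanishes on every monomial in $\omega$ of degree $1,\dots,D$, a contradiction.

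Choose finitely many of these lists whose functions generate $\mathcal J$, closed under permutations of the sensors. For courier $j$, let $B_j(y)=w_jT_j^\alpha$ at equilibrium. Up to an additive constant and a positive factor, $B_j$ tends to the corresponding function in (2). Generating the whole space as a cone is an open condition, so the $B_j$ also generate $\mathcal J$ for small $\tau$.

For small $\tau$, (a) holds for these lists too. It continues to hold if terms depending on $v$, small in $C^1$, are added to the couriers' trusts.

*Step 3: tuning.* Write $\equiv$ for equality in $\mathcal J$. Choose rational $s_j$ and rational $r_j^0>2|s_j|$ with
$$\sum s_jB_j\equiv\Phi,\qquad\sum r_j^0B_j\equiv0.$$
The second choice is possible because $-\sum B_j$ is a nonnegative combination of the $B_j$.

Let $\widehat W(y,\delta)$ be the equilibrium potential of the blocs of Step 2 when $\delta_j$ is added to the trust of courier $j$. Then $\partial_{\delta_j}\widehat W(y,0)=B_j$. Put
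$$Z(y)=\sum_{i,j}s_is_j\,\partial_{\delta_i}\partial_{\delta_j}\widehat W(y,0),$$
and choose rational $r_j^1$ with $\sum r_j^1B_j\equiv Z$.

For a small rational $\theta>0$, set $r_j=\theta r_j^0+\theta^2r_j^1$. With $\rho$ now denoting the credibility vector of the fuse, add to the trust of courier $j$ the term
$$\delta_j=\theta s_j\langle\rho,e^\perp\rangle+r_j(\langle\rho,e\rangle-1)=\theta s_jv-\tfrac12r_jv^2+O(v^3).$$
Since $r_j>2\theta|s_j|$ and $r_j$ is small, the result is still a bloc. The blocs of Step 1 contribute a function of $v$ alone to $W$. Therefore
$$\partial_vW(y,0)\equiv\theta\Phi,\qquad\partial_v^2W(y,0)\equiv\theta^2Z-\sum r_jB_j\equiv0.$$
Cancelling the remaining constant and linear terms in the force on the fuse gives (c).

*Step 4: the sensors.* The terms $\delta_j$ vanish at $v=0$, so $W(y,0)$ is symmetric. A bloc with trust $1+\frac12\omega_i+\frac12(\rho_{j\pm}-e_\pm)$, on sensors $i\ne j$, has a mixed second derivative of sign $\pm$. Adding such blocs for all ordered pairs, with one common sign and weight, cancels the mixed second derivatives of $W(y,0)$ at zero. Identical anchor corrections on all sensors then cancel the first derivatives and the pure second derivatives. This gives (b).

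Finally, multiply all weights by a common denominator, which only rescales $\theta$. ∎

#### The polynomial

Let $\eta>0$ be the constant of Lemma 4 below; it depends only on $k$ and $\alpha$. Put $\beta=\min(1,\alpha-1)$ and $d=\deg\Theta$. Choose a multiple $E$ of $2q$ with $E>d+2d/\beta$. Define
$$A_i=\frac{y_i-y_1}{y_1^{\alpha+1}}\quad(2\le i\le k),\qquad\Psi=\Theta(A)-\frac12-C_1\bigl(1+|A|^E\bigr)\left(y_1^2+\frac{y_0^2}{y_1^2}\right).$$
By the assumption on degrees, only integer powers of $y_1$ occur in $\Psi$. Thus $\Psi$ is defined for all $y_1\ne0$, and $|\Theta(A)|=O(1+|A|^d)$ for either sign of $y_1$. Choose an integer $C_1\ge1$ so large that
$$\Psi\le0\quad\text{whenever }|y_0|\ge\eta^2|y_1|/15.\tag{3}$$
Choose $J$ so that $\Phi_0=y_1^{2J}\Psi$ is a polynomial divisible by a power of $y_1$ of exponent at least $2\alpha+4$. Apply Lemma 2 with $D=2J+2$ and $\Phi=\Phi_0-|y|^D$.

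#### Connecting the sensors to the open list

Put $x=\sigma-(1,0,\dots,0)$, so that $x_0=-|x|^2/2$. Fix $t$ with $|\varphi_t'|\le1/3$, and put a $t$-anchor on each sensor, with its weights multiplied by $N$.

Let $R\ge8$ be a common denominator of all trust coefficients so far, large enough that $(1\pm1/R)^{\alpha-1}\in[\frac12,2]$. For sensor $i$, add blocs of weights $3w$ and $4w$ with trusts
$$T_i=1+\frac{x_i+5\rho_{i+}-3}{R},\qquad T_i'=1+\frac{5\rho_{i-}-4}{R}.$$
Both trusts lie in $[\frac12,2]$. Now fix $Q$, which does not depend on any weights. The first bloc adds $bT_i^\alpha$ to the score of level $i$, where $b=3wQR^\alpha$.

**Lemma 3.** *There are $N,w$, making all these weights integers, for which the following hold.*

*(a) For fixed $(x,v)$, the update of $u=(y,h)$ is a contraction with ratio $1/2$. Denote its fixed point by $U(x,v)$, and the sensor part of that point by $Y(x,v)$.*

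*(b) $Y(\cdot,0)$ commutes with permutations of the coordinates $1,\dots,k$. Moreover, $Y(x,0)=\mu x+O(|x|^2)$, where $b\mu^\alpha=1$.*

*(c) At every point $y=Y(x,v)$,*
$$\bigl|\partial_vW-\theta\Phi_0(y)+\theta|y|^D\bigr|\le\tfrac12\theta|y|^D+Cv^2.\tag{4}$$

*(d) There is $c>0$ such that $\partial_vW(Y(x,0),0)\le-c$ whenever $\sigma$ is a credibility vector with $|x|\ge\eta$.*

*Proof.* The two new blocs exert a force $w\,\iota(y_i,x_i)$ on sensor $i$, where
$$\iota(0,x_i)=\frac{12\alpha}{R^2}\,\pi(x_i),\qquad\pi(s)=\frac R\alpha\bigl((1+s/R)^\alpha-1\bigr).$$
The number $\kappa=-\partial_y\iota(0,0)$ is rational. Set
$$w=\frac{\nu^p}{3Q},\qquad N=\frac{w\,(12\alpha\nu^q/R-\kappa)}{1-\alpha t},$$
where $\nu$ runs through the multiples of an integer that clears all denominators.

As $\nu\to\infty$, we have $N\to\infty$ and $w/N\to0$. The update of each sensor therefore tends to $\varphi_t$ in $C^1$, and $Y\to0$ uniformly. The second fact and Lemma 2(c) give (c). If $L$ is a Lipschitz constant of the hidden update with respect to $\|y\|_\infty$, then (a) holds in the norm $\max(\|h\|,6L\|y\|_\infty)$.

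By Lemma 2(b), the equilibrium equations at $v=0$ are symmetric and have the form
$$N\bigl(-(1-\alpha t)y_i+O(y_i^2)\bigr)+w\,\iota(y_i,x_i)+O(|y|^2)=0.$$
Linearizing gives
$$\mu=\frac{12\alpha w/R^2}{(1-\alpha t)N+\kappa w}=\frac1{R\nu^q}.$$
Since $b=\nu^pR^\alpha$, this proves (b).

The same equations give $Y_i(x,0)/\mu\to\pi(x_i)$ uniformly, and $\pi'\in[\frac12,2]$ on $[-1,1]$. So for large $\nu$ and $|x|\ge\eta$, we have $|y_0|\ge\mu\eta^2/5$ and $|y_1|\le3\mu$. Then $\Phi_0\le0$ by (3), and (4) gives (d). ∎

It remains to choose $K$, a large multiple of the denominators of the fuse weights. After that, we add a large number $M_0$ of voters who choose level 0 and nothing else. We count these voters in $m_0$, which does not change $a$. Thus we may assume that $M:=\max_im_i\ge M_0$.

### 3.3 Correctness proof

In this subsection, $c$, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ are positive. They are independent of $K$, $M_0$ and the attack, unless indicated otherwise.

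The open list has scores
$$S_i=m_i\sigma_i^\alpha+bT_i^\alpha.$$
Put $c_0=\frac12(k+1)^{-(\alpha+1)/2}$, and call $\{\sigma:|x|\le\eta\}$ the *cap*.

**Lemma 4.** *There is $\eta>0$, depending only on $k$ and $\alpha$, such that the following hold when $M_0$ is large enough in terms of the rest of the election.*

*(a) $\sum_n|\sigma^{(n+1)}-\sigma^{(n)}|^2\le2/c_0$.*

*(b) If $\sigma^{(n)}$ ever enters the cap, it stays there, and $m_0\ge c_0M/2$. In that case, for fixed $v$, the joint update of $(\sigma,u)$ over the cap is a contraction with ratio $3/4$. The norm does not depend on $K$ or $m$.*

*Proof.* Initially $\sigma$ is proportional to $(m_i+3wQ)_i$, so $\sum m_i\sigma_i^{\alpha+1}\ge2c_0M$. The voters belonging to blocs contribute at most $c_0M_0$ to $(\alpha+1)F$, if $M_0$ is large. Since $F$ never decreases, in every round
$$|S|\ge\langle S,\sigma\rangle\ge\sum m_i\sigma_i^{\alpha+1}\ge c_0M.$$
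Also $F\le M$, so (1) gives (a).

Choose $\eta\le1/2$ with $k\eta^{\alpha+1}\le c_0/2$. Entering the cap then forces $m_0\ge c_0M/2$. On the cap, for $i\ge1$:

- the ratio $S_i/S_0$ is $O(\eta^\alpha+b/M)$;
- its gradient in $\sigma$ is $O(\eta^{\alpha-1}+b/M)$;
- its gradient in $y$ is $O(b/M)$.

These three constants depend only on $k$ and $\alpha$. For small $\eta$ and large $M_0$, the cap is therefore invariant, and the update of $\sigma$ is $1/2$-Lipschitz in $\sigma$. If $L$ is a Lipschitz constant of the update of $u$ with respect to $\sigma$, use the norm $\max(\|u\|,4L|\sigma|)$.

For later use, we also take $\eta^{\alpha-1}\le c_02^{-\alpha-2}$. ∎

**Lemma 5.** *Suppose that $m_0\ge c_0M/2$, that $M$ is large, that $\sigma$ is in the cap, and that all lists except possibly the fuse are in equilibrium. Then $|x|\asymp1/M$. If also $|v|\le M^{-2}$, then $y_1\asymp|y|\asymp1/M$, $y_0=O(M^{-2})$, and*
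$$A_i=a_i\bigl(1+O(M^{-\beta})\bigr)+O(M^{\alpha+1}|v|).\tag{5}$$

*Proof.* Let $\lambda=|S|$, so that $c_02^{-\alpha-1}M\le\lambda=O(M)$. For $i\ge1$,
$$\lambda x_i=m_ix_i^\alpha+bT_i^\alpha.\tag{6}$$
The last condition on $\eta$ gives $m_ix_i^{\alpha-1}\le\lambda/2$. Hence $x_i\asymp1/M$ and $x_0=O(M^{-2})$.

Now let $|v|\le M^{-2}$. Lemma 3(b) gives $y=\mu x+O(M^{-2})$, which proves the claims about $y$. Equation (6) then gives $\lambda x_1=b(1+O(M^{-\beta}))$.

By symmetry, $Y_i(x,0)-Y_1(x,0)$ vanishes on the hyperplane $x_i=x_1$. Therefore
$$y_i-y_1=(x_i-x_1)\bigl(\mu+O(1/M)\bigr)+O(|v|).\tag{7}$$
Subtracting two instances of (6), we obtain
$$\lambda(x_i-x_1)=a_ix_1^\alpha+m_i(x_i^\alpha-x_1^\alpha)+b(T_i^\alpha-T_1^\alpha).$$
The second term on the right is $O(M^{2-\alpha}|x_i-x_1|)$. By (7), the third is $O(|x_i-x_1|+|v|)$. Thus
$$x_i-x_1=\frac{a_ix_1^{\alpha+1}}{b}\bigl(1+O(M^{-\beta})\bigr)+O(|v|).$$
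Substituting in (7) and using $b\mu^\alpha=1$ gives (5). ∎

#### Attacks with Θ(a) ≤ 0 fail

Write $v_n$ for the fuse coordinate in round $n$ within this argument. We show that $v_n\le0$ for all $n$. Lemma 2(d), applied at the accumulation points, then proves part 1 of Theorem 1.

Dividing the scores of the fuse by $K$ shows that
$$v_{n+1}=\varphi(v_n)+\frac1K\psi_K(u^{(n)},v_n),\tag{8}$$
where $\psi_K$ is bounded and Lipschitz, uniformly in $K$. For large $K$, the value $\psi_K(U(x,0),0)$ equals $\partial_vW(Y(x,0),0)$ times a factor in $[\frac12,1]$.

Let $n_0\le\infty$ be the first round in which $\sigma$ is in the cap.

*Before the cap.* Fix any constant $B>0$. We claim that, for large $K$,
$$v_n\le-B/K\qquad\text{for all }n\le n_0.\tag{9}$$
Let $\delta_j=\|u^{(j)}-U(x^{(j)},0)\|$. By Lemma 3(a),
$$\delta_{j+1}\le\tfrac12\delta_j+C|v_j|+C|\sigma^{(j+1)}-\sigma^{(j)}|.$$
Lemma 4(a) and the Cauchy–Schwarz inequality then show that, over any $\ell$ consecutive rounds,
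$$\sum\delta_j\le C\Bigl(1+\sqrt\ell+\sum|v_j|\Bigr).$$
For $j<n_0$, Lemma 3(d) and (8) give
$$K(v_{j+1}-v_j)\le-c+C\bigl(\delta_j+|v_j|+Kv_j^2\bigr).$$

Suppose that (9) first fails in round $n$. We have $\varphi(v)\le cv$ for $v\le0$, and $\psi_K$ is bounded. Working backwards in (8), the preceding $\ell$ values of $v$ are therefore $O_{\ell,B}(1/K)$. The initial value of $v$ is bounded away from zero, so $n>\ell$ when $K$ is large. Summing over these rounds gives
$$K(v_n-v_{n-\ell})\le-c\ell+C(1+\sqrt\ell)+O_{\ell,B}(1/K).$$
The right side is negative if we choose first $\ell$ and then $K$ large. This contradicts the choice of $n$ and proves (9).

*Inside the cap.* Suppose that $n_0<\infty$. Let $(\sigma^\circ,u^\circ)$ be the fixed point of the contraction in Lemma 4(b), with $v=0$.

We first show that $\Psi\le0$ at this point. If $\Psi>0$, then $(1+|A|^E)y_1^2=O(1+|A|^d)$, so $|A|=O(M^{2/(E-d)})$. By (5),
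$$|\Theta(A)-\Theta(a)|=O\bigl(M^{2d/(E-d)-\beta}\bigr).$$
This is less than $1/2$ for large $M_0$, by the choice of $E$. Since $\Theta(a)\le0$, we get $\Psi<0$, a contradiction. Hence $\Psi\le0$, and (4) gives $\psi_K(u^\circ,0)\le0$.

Let $\Delta_n$ be the distance from $(\sigma^{(n)},u^{(n)})$ to $(\sigma^\circ,u^\circ)$. There is a constant $C_2$ such that, for $n\ge n_0$,
$$\Delta_{n+1}\le\tfrac34\Delta_n+C_2|v_n|,\qquad v_{n+1}\le\varphi(v_n)+\frac{C_2}K(\Delta_n+|v_n|).$$
We prove by induction that
$$v_n\le-20C_2\Delta_n/K.$$
For $n=n_0$, this is (9) with $B$ equal to $20C_2$ times the diameter of the state space.

For the induction step, choose $\epsilon>0$ such that $\varphi(v)\le0.95v$ on $[-\epsilon,0]$. If $v_n<-\epsilon$, then $v_{n+1}\le\varphi(-\epsilon)+O(1/K)$, which suffices for large $K$. If $-\epsilon\le v_n\le0$, the induction hypothesis gives, for large $K$,
$$v_{n+1}\le-0.85|v_n|,\qquad20C_2\Delta_{n+1}/K\le0.8|v_n|.$$
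This completes the induction and the proof of part 1.

#### Attacks with Θ(a) > 0 succeed

Fix $m_1,\dots,m_k$ with $\Theta(a)\ge1$, and let $M=m_0\to\infty$. The iteration starts in the cap and stays there.

Suppose that an accumulation point has $v\le v_1$, where $v_1$ is the constant of Lemma 1. The force on the fuse vanishes at that point. Lemma 1 and (4) give
$$0=Kg(v)+\partial_vW\ge(Kc-C)v^2+\theta\Phi_0(y)-\tfrac32\theta|y|^D.\tag{10}$$
The last two terms are $O(|y|^{2\alpha+4})$. By Lemma 5, $|y|=O(1/M+|v|)$, so these terms are $O(M^{-2\alpha-4}+v^2)$. For large $K$, it follows that $v=O(M^{-\alpha-2})$.

Lemma 5 now gives $A\to a$, $y_1\to0$ and $y_0/y_1\to0$. Hence $\Psi\to\Theta(a)-\frac12\ge\frac12$. Therefore $\Phi_0(y)\ge cM^{-2J}$ for large $M$, whereas $|y|^D=O(M^{-2J-2})$. The right side of (10) is then positive, a contradiction.

Every accumulation point thus has $v>v_1$, and Lemma 2(d) proves part 2.

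#### The construction is effective

The parameters are chosen in the following order: $\eta$, the polynomial $\Phi$, the processor, $R$, $Q$, $\nu$, $K$, $M_0$.

The spanning and tuning conditions are problems in rational linear programming. Since α is rational, all updates and equilibrium maps above are semialgebraic, as are their derivatives. Every other requirement on a parameter or constant is a finite system of quantified inequalities between such functions. Here $m$ can be treated as a real vector, since its integrality was used only to pass from $\Theta(a)>0$ to $\Theta(a)\ge1$.

These requirements are decidable by Tarski's theorem [13], and we have shown that they can be met. Suitable values can therefore be found by search. This proves Theorem 1. ∎

## 4. Evaluating Robustness

### 4.1 Exponents α > 1

We use the following result of Sun [12, Corollary 1.1]: *no algorithm decides whether a given $P\in\mathbb Z[z_1,\dots,z_8]$ has an integer zero with $z_8\ge0$.*

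**Theorem 2.** *Fix a rational $\alpha>1$. Consider elections in which $-$ holds the target in the absence of an attack, and in which the open list has ten levels if α is an integer, or eleven otherwise. No algorithm distinguishes between the following cases:*

- *$-$ holds the target under every attack;*
- *$+$ holds the target under some attack.*

*Moreover, in the second case, no computable function of the size of the election bounds the least number of attackers needed.*

*Proof.* Given $P$, we may assume that $P(0)\ne0$. The polynomial
$$\Theta_0(z)=z_8+1-(z_8^2+2)P(z)^2$$
is positive at an integer point exactly when $P(z)=0$ and $z_8\ge0$. If α is an integer, apply Theorem 1 to $\Theta_0$, with $k=9$.

Otherwise, choose an even multiple $d'>\deg\Theta_0$ of $q$, and put $\Theta_1(s,z)=s^{d'}\Theta_0(z/s)$. Apply Theorem 1, with $k=10$, to
$$\Theta=\Theta_1-(s^{2q}-1)^2(1+\Theta_1^2).$$
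At integer points, this polynomial is negative unless $s=\pm1$, in which case it equals $\Theta_0(\pm z)$.

In both constructions the polynomial is nonpositive at zero, and every integer vector is the vector $a$ of some attack. Hence the two cases of the theorem correspond to the unsolvability and the solvability of Sun's problem.

A successful attack yields a solution whose entries are bounded by the number of attackers. A computable bound on that number would therefore also decide solvability. ∎

The result in [12] is a recent preprint. Its published predecessor [11] has nine unknowns, and gives Theorem 2 with eleven and twelve levels respectively.

### 4.2 The exponent α = 1

Join two items when some voter chooses both. Call an election *connected* if the resulting graph on the closed items is connected and every open level is joined to a closed item. As before, closed items without votes are ignored. The elections of Theorem 1 are connected, because all bloc voters share a one-item list.

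**Theorem 3.** *Let $\alpha=1$, and consider a connected election with $s$ votes. The iteration converges under every attack. For each attack and each $\delta\in(0,1)$, some attack with at most $s^{O(s)}\delta^{-2}$ voters has a limit that agrees with it to within $\delta$ on every closed item. In particular, the two cases of Theorem 2 can be distinguished for connected elections.*

*Proof.* Let $\Gamma_{ij}$ count the voters who choose both items $i$ and $j$. Then $S=\Gamma\rho$ and $2F=\rho^{\mathsf T}\Gamma\rho$.

A fixed point satisfies $(\Gamma\rho)_i=\lambda_l\rho_i$ for items $i$ on list $l$, so it is positive by connectivity. For any other credibility vector $\rho'$, expanding gives
$$2F(\rho)-2F(\rho')=\sum_{i<j}\Gamma_{ij}\rho_i\rho_j\left(\frac{\rho_i'}{\rho_i}-\frac{\rho_j'}{\rho_j}\right)^2.\tag{11}$$
Hence the fixed point is the unique maximizer of $F$, and the iteration converges to it.

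On closed lists, $\lambda_l\le s^2$ under every attack. Following paths in the graph, we see that every closed item has $\rho_i\ge s^{-O(s)}$. On each list, one ratio $\rho_i'/\rho_i$ is at least 1 and one is at most 1. So (11) implies, for closed items,
$$|\rho_i'-\rho_i|\le s^{O(s)}\sqrt{F(\rho)-F(\rho')}.\tag{12}$$

Given an attack $m$, put $d_i=\max_jm_j-m_i$. Up to a constant, $2F$ equals
$$G_d=2F_0-\sum d_i\sigma_i^2,$$
where $F_0$ is the potential without attackers. For an integer $B\ge2s^3$, put $d_i'=\min(d_i,B)$ and $m_i'=B-d_i'$. Let $\rho$ and $\bar\rho$ be the limits under $m$ and $m'$.

At $\bar\rho$, the open list has $\lambda\ge B$. Every level with $d_i\ge B$ therefore has credibility at most $s^2/B$. Set these credibilities to zero and renormalize, obtaining $\tilde\rho$. Then
$$G_{d'}(\rho)\ge G_d(\rho)\ge G_d(\tilde\rho)=G_{d'}(\tilde\rho)\ge G_{d'}(\bar\rho)-s^{O(1)}/B.$$
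Applying (12) to $m'$ shows that $B=s^{O(s)}\delta^{-2}$ suffices, with computable constants.

For the decision problem, take $\delta=0.1$ and examine the finitely many resulting attacks. Their limits are algebraic and can be computed by [13]. The second case holds exactly when one of them gives $+$ credibility above $1/2$. ∎

### 4.3 Discussion

For $\alpha=2$, Theorem 2 applies to the ten-level scale considered in [1]. Identify $-$ and $+$ with one star and ten stars, and use the squared-credibility average of [1]. It is then undecidable whether a product rated below $1.2$ can be lifted above $9.8$ by new votes on one other product.

Our elections are very large and finely tuned, and the stopping threshold needed to observe the outcome depends on the attack. The theorem therefore does not contradict the good behaviour reported on real data in [1]. It rules out a general test that is correct for exact iteration and coalitions of unlimited size.

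## 5. Related Work

Rating-through-Voting was introduced in [1], following the iterative filtering methods of Laureti et al. [9] and de Kerchove and Van Dooren [5]. The potential $F$ and the equality in (1) come from [1], where robustness is studied experimentally. The iteration is a nonlinear power method, and the use of convexity in (1) is standard for such methods [8].

Bartholdi, Tovey and Trick initiated the study of computational hardness as a protection against manipulation [2] and against control, including the addition of voters [3]. Online manipulation of sequential elections can be PSPACE-complete [7]. Dickey, Psomas and Terzoglou recently proved that winner determination for Stable Voting is PSPACE-complete [6]. All these problems are decidable.

The work closest to our question is that of Xia [14], who also allows an unlimited number of added votes. For generalized scoring rules, which include most classical rules, he expresses the problem through finitely many integer linear programs. Theorem 2 shows that no such description can be computed for Rating-through-Voting. A rule could of course be designed to contain a Diophantine equation. We know of no earlier undecidability result for vote addition under a rule proposed for practical use.

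Hilbert's tenth problem has been used before to prove undecidability in dynamics, for example by da Costa and Doria [4]. Our spanning argument adapts the idea of differentiating with respect to weights, as used for neural networks by Leshno et al. [10]. Here we additionally need positive coefficients and exact compensation for feedback. The fuse is a saddle-node bifurcation, and (11) is the classical ground-state, or Picone, identity. The number theory that we use is entirely from [11, 12].

## 6. Conclusion

For every rational $\alpha>1$, the closed part of an election can test a Diophantine equation on the numbers of late votes cast on a single open list. For the exact iteration, safety against such votes is consequently undecidable, even when the two possible outcomes are nearly opposite. At $\alpha=1$, on connected elections, coalitions of computably bounded size already reproduce every outcome to any given accuracy.

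Two questions remain for future work. The first is whether undecidability persists for five-level or two-level open lists. The second is what happens when several lists are open, so that the attackers can earn trust on one and use it on another.

## References

[1] M. Allahbakhsh and A. Ignjatovic. Rating through voting: An iterative method for robust rating. arXiv:1211.0390, 2012.

[2] J. Bartholdi, C. Tovey, and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare*, 6:227–241, 1989.

[3] J. Bartholdi, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16:27–40, 1992.

[4] N. C. A. da Costa and F. A. Doria. Undecidability and incompleteness in classical mechanics. *International Journal of Theoretical Physics*, 30:1041–1073, 1991.

[5] C. de Kerchove and P. Van Dooren. Iterative filtering in reputation systems. *SIAM Journal on Matrix Analysis and Applications*, 31:1812–1834, 2010.

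[6] E. Dickey, A. Psomas, and A. Terzoglou. Stable Voting is PSPACE-complete. arXiv:2607.14366, 2026.

[7] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. The complexity of online manipulation of sequential elections. *Journal of Computer and System Sciences*, 80:697–710, 2014.

[8] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre. Generalized power method for sparse principal component analysis. *Journal of Machine Learning Research*, 11:517–553, 2010.

[9] P. Laureti, L. Moret, Y.-C. Zhang, and Y.-K. Yu. Information filtering via iterative refinement. *Europhysics Letters*, 75:1006, 2006.

[10] M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6:861–867, 1993.

[11] Z.-W. Sun. Further results on Hilbert's Tenth Problem. *Science China Mathematics*, 64:281–306, 2021. arXiv:1704.03504.

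[12] Z.-W. Sun. On Hilbert's tenth problem over the integers with few unknowns. arXiv:2609.01594, 2026.

[13] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[14] L. Xia. How many vote operations are needed to manipulate a voting system? arXiv:1204.1231, 2012.
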